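\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Quantized behaviours on directed graphs: generic convergence and sharp bounds on disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the continuous-time model of Ceragioli and Frasca, in which individuals react to the rounded opinions of their neighbours. For connected weight-balanced graphs, those authors proved that solutions approach a neighbourhood of consensus whose radius is given by a spectral estimate. We consider any weighted directed graph without self-loops in which everybody observes somebody. We prove that, from an open set of initial conditions of full measure, behaviours change finitely many times and opinions converge to an extended equilibrium. Moreover, every Krasovskii solution approaches a unit cube with a vertex at an extended equilibrium. On each graph, these equilibria therefore determine the worst asymptotic root-mean-square distance from consensus up to an additive $1/2$, and this constant is optimal. We deduce that the largest such distance over unweighted strongly connected graphs with $N$ nodes is $(c+o(1))N^3$ in the balanced case, with an explicit $c\approx0.0082$, and is of order $\lfloor N/2\rfloor!$ in general. Finally, we give a necessary and sufficient condition on the graph for consensus from almost every initial condition. For symmetric weights, all Carath\'eodory solutions converge and the condition applies to all of them.
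\end{abstract}

\section{Introduction}

People rarely have access to each other's opinions: what they see is a vote, a purchase or a rating. Ceragioli and Frasca~\cite{CF18} isolated the effect of this limitation in the model
\begin{equation}\label{eq:dyn}
\dot x_i(t)=\sum_j a_{ij}\,[q(x_j(t))-x_i(t)],\qquad i\in\I=\{1,\dots,N\},
\end{equation}
where $x_i\in\real$ is an opinion and $q(x_i)=\lfloor x_i+\frac12\rfloor$ is the corresponding behaviour. Throughout the paper we assume that
\begin{equation}\label{eq:standing}
a_{ij}\ge0,\qquad a_{ii}=0,\qquad d_i:=\sum_j a_{ij}>0\qquad\text{for all } i,j\in\I.
\end{equation}
Let $A=(a_{ij})$, $D=\diag(d_i)$ and $L=D-A$. The main general result of~\cite{CF18} (Theorem~4 in the arXiv version) concerns weakly connected graphs that are weight-balanced, meaning that $\one^\top L=0$. It states that every Krasovskii solution satisfies
\begin{equation}\label{eq:CF}
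\limsup_{t\to\infty}\ \min_{\alpha\in\real}\frac{\|x(t)-\alpha\one\|_2}{\sqrt N}\le\frac{\|A\|}{2\lambda_*},
\end{equation}
where $\lambda_*$ is the least nonzero eigenvalue of $(L+L^\top)/2$. On the path graph this estimate has the correct order $N^2$. However, it does not tell whether opinions settle, it does not apply to unbalanced graphs, and it can be far from the truth. On the directed ring it is again of order $N^2$, whereas we shall see that the left-hand side never exceeds $1/2$.

\smallskip
Our purpose is to replace~\eqref{eq:CF} with a description of the limit behaviour that is accurate on every graph satisfying~\eqref{eq:standing}. The \emph{first} and main contribution is Theorem~\ref{thm:main}. From almost every initial condition, the solution is unique, behaviours change finitely many times, and opinions converge to an extended equilibrium in the sense of~\cite{CF18}. The exceptional solutions may oscillate forever, but each of them approaches a unit cube with a vertex at an extended equilibrium. In particular, each individual eventually displays at most two behaviours.

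The \emph{second} contribution concerns the distance from consensus. On each graph, its worst asymptotic value exceeds its supremum over the extended equilibria by at most $1/2$, in every normalized $\ell^p$ norm (Theorem~\ref{thm:distance}). This allows us to find how large disagreement can be on unweighted strongly connected graphs. The maximum is cubic in $N$ for balanced graphs, and we compute the leading constant (Theorem~\ref{thm:cubic}). Without balance, it is of order $\lfloor N/2\rfloor!$ (Theorem~\ref{thm:factorial}).

The \emph{third} contribution is that, for symmetric weights, every Carath\'eodory solution converges (Theorem~\ref{thm:symmetric}). The \emph{fourth} is a necessary and sufficient condition for consensus (Theorem~\ref{thm:consensus}). It answers the question that closes~\cite{CF18}, for almost all initial conditions on directed graphs and for all Carath\'eodory solutions when the weights are symmetric.

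\paragraph{Relations with the literature.}
Besides~\eqref{eq:CF}, the paper~\cite{CF18} proves consensus on complete and complete bipartite graphs. Later work on~\eqref{eq:dyn} has exhibited limit cycles and Zeno solutions with binary behaviours~\cite{PCCF24} and has analysed line graphs in detail~\cite{CFP25}. To our knowledge, convergence has so far been proved only for particular topologies. Theorem~\ref{thm:main} shows that the oscillations and Zeno phenomena of~\cite{PCCF24} can only arise from a null set of initial conditions.

The prototype for our main result is Hirsch's theorem on convergence almost everywhere in smooth irreducible cooperative systems~\cite{Hirsch85,Smith95}. That theorem does not apply here, since $q$ is discontinuous and is flat between its jumps. From the theory of monotone systems we borrow the comparison principle and the idea of working along ordered lines. The new step, Lemma~\ref{lem:amplify}, shows that endless switching makes the switching times infinitely sensitive to the initial condition. Enclosing an orbit between another orbit and its integer translate is a device familiar from the theory of rotation numbers.

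For symmetric weights we use Hopfield's energy~\cite{Hopfield82}, and the work lies in excluding accumulations of switching times. Our extremal graphs are adapted from those known for random walks, in the undirected~\cite{BW90,ACTT18} and directed~\cite{ACP16} cases. Groups whose members give at least half of their weight to the group are a known obstruction to agreement in threshold dynamics~\cite{Morris00,ACFV} and in discrete-time models with discrete actions~\cite{CMMS16,MCVLM26}. Our criterion is built on the same notion, and its sufficiency for~\eqref{eq:dyn} rests on the convergence theorems.

\paragraph{Outline of the paper.}
Section~\ref{sec:basic} collects the basic facts on solutions and their switches, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:distance} estimates the distance from consensus. Section~\ref{sec:consensus} treats symmetric weights and the consensus criterion. Section~\ref{sec:conclusion} mentions what remains open.

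\section{Basic properties of the dynamics}\label{sec:basic}

We write $P=(p_{ij})=D^{-1}A$ and $d_{\min}=\min_i d_i$, and we denote by $e_j$ the $j$-th coordinate vector. Inequalities between vectors are componentwise, and $x\ll y$ means that $x_i<y_i$ for all $i$. The points of $\integer+\frac12$ are called \emph{thresholds}. Let $Q(s)=[s-\frac12,s+\frac12]$ if $s$ is a threshold and $Q(s)=\{q(s)\}$ otherwise.

A \emph{Carath\'eodory solution} is a locally absolutely continuous function that satisfies~\eqref{eq:dyn} almost everywhere. A \emph{Krasovskii solution} satisfies the convexified equation instead. By measurable selection, this means that
\begin{equation}\label{eq:kras}
\dot x(t)=-Dx(t)+Av(t),\qquad v_i(t)\in Q(x_i(t)),
\end{equation}
almost everywhere, for some measurable $v$ that we call an \emph{output} of $x$. Carath\'eodory solutions are Krasovskii solutions. Both kinds exist from every initial condition and extend to $[0,\infty)$~\cite[Theorem~1]{CF18}.

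\begin{lemma}[Comparison]\label{lem:comparison}
Let $x,y$ be Krasovskii solutions with outputs $v,w$.
\begin{itemize}
\item[(i)] If $x(0)\ll y(0)$, then $x(t)\ll y(t)$ for all $t\ge0$, and $v\le w$ almost everywhere.
\item[(ii)] The function $x+\one$ is a Krasovskii solution.
\item[(iii)] If $\|x(0)\|_\infty<R$ for an integer $R$, then $\|x(t)\|_\infty<R$ for all $t\geq0$, and $\|v\|_\infty\le R$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
If $s<s'$, then $\max Q(s)\le\min Q(s')$. Hence, as long as $x\ll y$, we have $v\le w$ and $\dot y_i-\dot x_i\ge-d_i(y_i-x_i)$. This gives $y_i(t)-x_i(t)\ge e^{-d_it}(y_i(0)-x_i(0))$, so there is no first time at which $x\ll y$ fails. Statement (ii) follows from $Q(s+1)=Q(s)+1$ and $A\one=D\one$. For (iii), compare $x$ with the constant solutions $\pm R\one$.
\end{proof}

To each \emph{profile} $k\in\integer^N$ we associate the open \emph{cell} $C_k=\{x:\|x-k\|_\infty<\frac12\}$. While the behaviours equal $k$, the opinions evolve as
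\begin{equation}\label{eq:cell}
x_i(t)=(Pk)_i+e^{-d_i(t-t_0)}\big(x_i(t_0)-(Pk)_i\big).
\end{equation}
Each of these functions is either constant or has a nowhere vanishing derivative. The set of \emph{stationary profiles} is
\[
\St=\{k\in\integer^N:\|Pk-k\|_\infty\le\tfrac12\}
=\{k\in\integer^N:|(Lk)_i|\le d_i/2\ \text{ for all } i\}.
\]
The points $Pk$ with $k\in\St$ are the \emph{extended equilibria} of~\cite{CF18}. If $k\in\St$, a solution that enters $C_k$ remains there and converges to $Pk$. If $k\notin\St$, it reaches the boundary of $C_k$ in finite time.

Suppose that exactly one coordinate $x_j$ is at a threshold when the boundary is reached. Since $a_{jj}=0$, the equation for $x_j$ does not involve $v_j$. Thus, along every Krasovskii continuation, $x_j$ keeps following~\eqref{eq:cell} for a while and crosses the threshold with nonzero velocity, of sign $\sigma\in\{-1,1\}$. The solution then enters $C_{k+\sigma e_j}$. We call this event a \emph{simple switch}.

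Every initial condition $\xi$ that lies in a cell is therefore of exactly one of three types:
\begin{itemize}
\item[(a)] after finitely many simple switches, possibly none, the solution is in a cell $C_k$ with $k\in\St$;
\item[(b)] after finitely many simple switches, possibly none, two or more coordinates reach thresholds together;
\item[(c)] the solution undergoes an infinite sequence of consecutive simple switches.
\end{itemize}
All Krasovskii solutions from $\xi$ coincide during these switches. For the $n$-th switch, we denote the time by $t_n$, the individual by $j_n$, the sign by $\sigma_n$ and the speed by $u_n=|\dot x_{j_n}(t_n)|>0$. We set $t_0=0$.

We shall need the dependence on $\xi$. By~\eqref{eq:cell}, the set of coordinates that can leave a cell depends only on the cell, and each of their exit times is a smooth function of the starting point. A switch is simple when the least exit time is attained by only one coordinate. Now prescribe the initial cell $C_{k^0}$ and the first $n$ simple switches $(j_m,\sigma_m)_{m\le n}$. By induction, the set $U$ of initial conditions with this \emph{itinerary} is open, $t_1,\dots,t_n$ are smooth on $U$, and the next exit time $t_{n+1}\in(t_n,\infty]$ is continuous on $U$. In particular, the points of type (a) form an open set and those of type (c) form a Borel set.

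For $\xi\in U$ and $t<t_{n+1}$ we have
\[
x_i(t)=(Pk^0)_i+e^{-d_it}\big(\xi_i-(Pk^0)_i\big)+\sum_{t_m<t}\sigma_mp_{ij_m}\big(1-e^{-d_i(t-t_m)}\big).
\]
Differentiate with respect to $t$, and with respect to $\xi$ in a direction $h\in\real^N$. With the notation $\delta_m(h)=-\sigma_m\partial_ht_m$, we obtain
\begin{align}
\dot x_i(t)&=e^{-d_it}\dot x_i(0)+\sum_{t_m<t}a_{ij_m}e^{-d_i(t-t_m)}\sigma_m,\label{eq:velocity}\\
\partial_hx_i(t)&=e^{-d_it}h_i+\sum_{t_m<t}a_{ij_m}e^{-d_i(t-t_m)}\delta_m(h).\label{eq:variation}
\end{align}
These formulas hold between switches. As $a_{ii}=0$, they also hold at $t=t_m$ for $i=j_m$. Since $x_{j_m}(t_m)$ is constant on $U$, we also have
\begin{equation}\label{eq:delta}
u_m\,\delta_m(h)=(\partial_hx_{j_m})(t_m).
\end{equation}

\begin{lemma}[Simultaneous switches]\label{lem:simultaneous}
The points of type \textup{(b)} form a Lebesgue null set.
\end{lemma}

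\begin{proof}
Let $Z$ be the set of points that are carried, by one of the affine flows~\eqref{eq:cell}, to a point with two coordinates at thresholds. It is a countable union of smooth images of $\real\times\real^{N-2}$, so it is null.

Fix an itinerary of length $n$ and a rational $t>0$, and consider the map $\xi\mapsto x(t)$ on the open set $\{\xi\in U:t_n<t<t_{n+1}\}$. By~\eqref{eq:variation} and~\eqref{eq:delta}, its Jacobian is a product of matrices of the forms $e^{-\tau D}$ and $I+u_m^{-1}Ae_{j_m}e_{j_m}^\top$. The latter have determinant $1+a_{j_mj_m}/u_m=1$. The map is thus a local diffeomorphism, and the preimage of $Z$ is null. These countably many preimages cover the points of type (b).
\end{proof}

\section{Equilibria and asymptotic behaviour}\label{sec:main}

Our main result requires neither balance nor connectivity.

\begin{theorem}[Convergence to a point and to a unit cube]\label{thm:main}
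Assume~\eqref{eq:standing}.
\begin{itemize}
\item[(i)] There is an open set $\Omega\subset\real^N$, with null complement, such that from each point of $\Omega$ there is a unique Krasovskii solution. This solution is a Carath\'eodory solution, its behaviours change finitely many times, and it converges exponentially to an extended equilibrium.
\item[(ii)] For every Krasovskii solution $x$, from any initial condition, there is $k\in\St$ such that
\[
\dist\big(x(t),\,Pk+[0,1]^N\big)=O(e^{-d_{\min}t})\qquad\text{as } t\to\infty,
\]
and $q(x_i(t))\in\{k_i,k_i+1\}$ for all $i$ and all sufficiently large $t$.
\end{itemize}
\end{theorem}

We must show that the points of type (c) are negligible. Let $\delta_n=\delta_n(\one)$. This number measures how much a uniform increase of the initial opinions advances an upward switch or delays a downward one. The next lemma bounds it from below. The proof of the theorem will show that, for most initial conditions, this lower bound is incompatible with the boundedness of solutions.

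\begin{lemma}[Sensitivity of the switching times]\label{lem:amplify}
Let $\xi$ be of type \textup{(c)}.
\begin{itemize}
\item[(A)] We have $\inf_n\delta_n>0$.
\item[(B)] If $t_n\to\infty$, then the differences $t_{n}-t_{n-1}$ are bounded and $\delta_n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $\beta_n=e^{-d_{j_n}t_n}$ and $b_{nm}=a_{j_nj_m}e^{-d_{j_n}(t_n-t_m)}\ge0$ for $m<n$. Evaluate~\eqref{eq:velocity} and~\eqref{eq:variation} at $i=j_n$ and $t=t_n$. Using~\eqref{eq:delta} and $u_n=\sigma_n\dot x_{j_n}(t_n)$, we find that for every $\lambda\in\real$
\begin{equation}\label{eq:key}
u_n(\delta_n-\lambda)=\beta_n\big(1-\lambda\sigma_n\dot x_{j_n}(0)\big)+\sum_{m<n}b_{nm}\,(\delta_m-\lambda\sigma_n\sigma_m).
\end{equation}

(A) Since a switch occurs, $\dot x(0)\ne0$. Take $\lambda=1/\|\dot x(0)\|_\infty$. By induction on $n$, all terms on the right of~\eqref{eq:key} are nonnegative, and $\delta_n\ge\lambda$.

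(B) We proceed in three steps.

\emph{Step 1: every late switch has a recent cause.}
The solution is bounded, so $\|\dot x\|_\infty\le V$ for some $V$. Each $u_n$ is a positive number of the form $d_j|(Pk)_j-\theta|$, where the profile $k$ and the threshold $\theta$ range over finite sets. Hence $u_n\ge\eta$ for some $\eta>0$. Choose $T_0>0$ with $Ve^{-d_{\min}T_0}<\eta$.

As long as no individual observed by $i$ switches, $\dot x_i$ decays at rate $d_i$. Therefore, whenever $t_n>T_0$, there is an index $\pi(n)<n$ such that
\[
a_{j_nj_{\pi(n)}}>0\qquad\text{and}\qquad t_n-t_{\pi(n)}\le T_0.
\]
In particular, the differences $t_n-t_{n-1}$ are bounded.

\emph{Step 2: nearly minimal sensitivity propagates backwards.}
Suppose, for a contradiction, that $\ell=\liminf_n\delta_n$ is finite. By (A), $\ell>0$. Call a sequence of indices $n_r\to\infty$ \emph{minimizing} if $\delta_{n_r}\to\ell$. We claim:
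\begin{quote}
$(*)$ Let $(n_r)$ be minimizing. Let $m_r<n_r$ be such that $a_{j_{n_r}j_{m_r}}>0$ and $t_{n_r}-t_{m_r}$ is bounded. Then $(m_r)$ is minimizing, and $\sigma_{m_r}=\sigma_{n_r}$ for large $r$.
\end{quote}
Indeed, $m_r\to\infty$ and $b_{n_rm_r}\ge b$ for some $b>0$. Fix $\lambda\in(0,\ell)$. There is $m_0$ such that $\delta_m>\lambda$ for $m\ge m_0$, so the corresponding terms in~\eqref{eq:key} are nonnegative. The terms with $m<m_0$ and the term containing $\beta_n$ tend to zero as $n\to\infty$. Keeping only the term $m=m_r$, we get
\[
\limsup_r\,(\delta_{m_r}-\lambda\sigma_{n_r}\sigma_{m_r})\le V(\ell-\lambda)/b.
\]
Letting $\lambda\uparrow\ell$ gives $\limsup_r(\delta_{m_r}-\ell\sigma_{n_r}\sigma_{m_r})\le0$. Since $\liminf_r\delta_{m_r}\ge\ell>0$, claim $(*)$ follows.

\emph{Step 3: a backward chain repeats a crossing.}
Let $H$ be the finite number of pairs (individual, threshold) that occur in the switches, and take a minimizing sequence $(n_r)$. By $(*)$, the $H+1$ sequences
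\[
(n_r),\ (\pi(n_r)),\ \dots,\ (\pi^H(n_r))
\]
are minimizing, and for large $r$ their $r$-th terms all have the same sign. Two of these $H+1$ switches involve the same individual and the same threshold. Passing to a subsequence, we obtain a minimizing sequence $(n''_r)$ and indices $n'_r<n''_r$ with $t_{n''_r}-t_{n'_r}\le HT_0$, such that at both times the same individual $i$ crosses the same threshold with the same sign $\sigma$.

We have $\sigma\dot x_i(t_{n'_r})>0$. If all switches of individuals observed by $i$ between the two times had sign $\sigma$, then $\sigma\dot x_i$ would stay positive by~\eqref{eq:velocity}, and $x_i$ could not return to the same threshold. So there is $m_r$ with $n'_r<m_r<n''_r$, $a_{ij_{m_r}}>0$ and $\sigma_{m_r}=-\sigma$. This contradicts $(*)$ for the sequence $(n''_r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\Omega$ be the set of points of type (a). It is open, and its solutions have the stated properties. The points outside the cells and the points of type (b) form null sets. By Fubini's theorem, it remains to prove that, for any $\xi\in\real^N$, the point $\xi+s\one$ is of type (c) only for a null set of $s\in[0,1]$.

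For each $s\in[0,1]$ choose a Krasovskii solution from $\xi+s\one$, with output $v^s$, and define
\[
F_T(s)=\int_0^T\one^\top v^s(t)\,\dd t .
\]
By Lemma~\ref{lem:comparison}, $F_T$ is nondecreasing in $s$, and so is $F_T-F_\tau$ for $\tau<T$. Moreover, $|F_T|\le NRT$ for a constant $R$. Hence, for almost every $s$, all the functions $F_T$ with integer $T$ are differentiable at $s$, and $\int_0^1F_T'(s)\,\dd s\le2NRT$. Fatou's lemma yields
\begin{equation}\label{eq:fatou}
\liminf_{T\to\infty,\ T\in\integer}\frac{F_T'(s)}{T}<\infty\qquad\text{for almost every } s.
\end{equation}

Take such an $s\in(0,1)$ and suppose that $\xi+s\one$ is of type (c). If $t_n<T$, choose $\tau$ with $t_n<\tau<\min\{t_{n+1},T\}$. For $s'$ close to $s$ the itinerary up to time $\tau$ is the same, so
\[
F_\tau(s')=\tau\,\one^\top k^0+\sum_{m\le n}\sigma_m\big(\tau-t_m(\xi+s'\one)\big).
\]
Thus $F_T'(s)\ge F_\tau'(s)=\sum_{m\le n}\delta_m$. Since $n$ was any index with $t_n<T$,
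\[
F_T'(s)\ge\sum_{t_m<T}\delta_m .
\]
If $(t_m)$ is bounded, this sum is infinite for large $T$ by Lemma~\ref{lem:amplify}(A). If $t_m\to\infty$, Lemma~\ref{lem:amplify}(B) shows that the number of terms grows at least linearly in $T$ and that their average tends to infinity. Both cases contradict~\eqref{eq:fatou}.

(ii) Since $\Omega$ is dense, there is a solution $y$ with $y(0)\in\Omega$ and $y(0)\ll x(0)\ll y(0)+\one$. By Lemma~\ref{lem:comparison},
\[
y(t)\ll x(t)\ll y(t)+\one\qquad\text{for all } t\ge0.
\]
From some time on, $y$ lies in a cell $C_k$ with $k\in\St$ and obeys~\eqref{eq:cell}. Both assertions follow.
\end{proof}

\section{Distance from consensus}\label{sec:distance}

For $p\in[1,\infty]$, we measure disagreement by the seminorm
\[
\rho_p(x)=\min_{\alpha\in\real}N^{-1/p}\|x-\alpha\one\|_p,
\]
which is nondecreasing in $p$. The quantity in~\eqref{eq:CF} is $\rho_2$, and $2\rho_\infty$ is the largest difference between two opinions. Define, with values in $[0,\infty]$,
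\[
\Gamma_p(A)=\sup_{x}\ \limsup_{t\to\infty}\rho_p(x(t)),\qquad\gamma_p(A)=\sup_{k\in\St}\rho_p(Pk),
\]
where the first supremum is over all Krasovskii solutions. Thus $\Gamma_2(A)$ is the best possible right-hand side in~\eqref{eq:CF}.

\begin{theorem}[Asymptotic distance from consensus]\label{thm:distance}
For every $A$ satisfying~\eqref{eq:standing} and every $p\in[1,\infty]$,
\[
\gamma_p(A)\le\Gamma_p(A)\le\gamma_p(A)+\tfrac12 .
\]
From almost every initial condition, $\lim_{t\to\infty}\rho_p(x(t))\le\gamma_p(A)$. For no $p$ can $\frac12$ be replaced by a smaller constant independent of the graph.
\end{theorem}

\begin{proof}
If $k\in\St$, all solutions starting in $C_k$ converge to $Pk$, which gives the lower bound. Every point of $Pk+[0,1]^N$ is within $\frac12$ of $Pk+\frac12\one$ in each coordinate. The upper bounds therefore follow from Theorem~\ref{thm:main}. Optimality is shown in the next example.
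\end{proof}

\begin{example}[Directed ring]\label{ex:ring}
Let $\dot x_i=q(x_{i-1})-x_i$, with indices modulo $N$. Stationary profiles satisfy $|k_i-k_{i-1}|\le\frac12$, so they are constant. Hence $\gamma_p=0$ and $\Gamma_p\le\frac12$, while the right-hand side of~\eqref{eq:CF} is
\[
\frac{1}{2(1-\cos(2\pi/N))}\sim\frac{N^2}{4\pi^2}.
\]

Periodic solutions of the model are known from~\cite{PCCF24}. We construct one explicitly in order to compute its size. For $\tau>0$ let $c=1/(1+e^{-\tau})$, and let $h$ be the $2\tau$-periodic function equal to $1$ on $[0,\tau)$ and to $0$ on $[\tau,2\tau)$. The periodic solution of $\dot\phi=h-\phi$ is given by $\phi(t)=1-ce^{-t}$ on $[0,\tau]$ and $\phi(t+\tau)=1-\phi(t)$. It satisfies $q(\phi(t))=h(t-r)$ almost everywhere, where $r=\ln(2c)$. So $x_i(t)=\phi(t-ir)$ is a Carath\'eodory solution provided that $Nr=2\tau$.

The ratio $2\tau/r$ is continuous in $\tau$, tends to $4$ as $\tau\to0$, and tends to infinity as $\tau\to\infty$. Thus a suitable $\tau$ exists for each $N\ge5$, and $\tau\to\infty$, $r\to\ln2$ as $N\to\infty$. At any time, the binary vector $(h(t-ir))_i$ has $N/2+O(1)$ entries equal to one, and its $\ell^1$ distance from $x(t)$ is at most $2/(1-e^{-r})$. Consequently $\Gamma_p\ge\Gamma_1\ge\frac12-O(1/N)$. Each opinion sweeps an interval of length $2c-1\to1$, so the side of the cube in Theorem~\ref{thm:main} is optimal as well.
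\end{example}

\begin{remark}[A spectral estimate without balance]
Suppose that some node can be reached from all nodes, so that $\ker L$ is spanned by $\one$. Let $s_*$ be the least nonzero singular value of $L$. An extended equilibrium $x^*=Pk$ satisfies $Lx^*=A(k-x^*)$ and $\|k-x^*\|_\infty\le\frac12$. Hence
\[
\gamma_2(A)\le\frac{\|A\|}{2s_*},\qquad\Gamma_2(A)\le\frac{\|A\|}{2s_*}+\frac12.
\]
For balanced graphs $s_*\ge\lambda_*$, because $\|y\|_2\|Ly\|_2\ge y^\top Ly\ge\lambda_*\|y\|_2^2$ for $y\perp\one$. This recovers~\eqref{eq:CF} for almost every initial condition, and up to the additive $\frac12$ for the others.
\end{remark}

Since $\|Pk-k\|_\infty\le\frac12$ on $\St$, Theorem~\ref{thm:distance} implies
\begin{equation}\label{eq:reduction}
\sup_{k\in\St}\rho_p(k)-\tfrac12\le\Gamma_p(A)\le\sup_{k\in\St}\rho_p(k)+1 .
\end{equation}
We use this to find the largest disagreement on \emph{unweighted} graphs, that is, when $a_{ij}\in\{0,1\}$. A pair $(i,j)$ with $a_{ij}=1$ is called an arc.

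\subsection{Balanced graphs}

For $z\in[0,1]$ define
\[
\psi_p(z)=z(1-z)^2\Big(1-\frac{p}{p+1}z\Big)^{1/p},\qquad c_p=\frac1{16}\max_{z\in[0,1]}\psi_p(z),
\]
where the last factor of $\psi_p$ is read as $1$ for $p=\infty$. We have $c_\infty=1/108$. For $p=2$ the maximum is attained at $z=(6-\sqrt{15})/7$, and $c_2\approx0.0082$.

\begin{theorem}[Largest disagreement--Balanced graphs]\label{thm:cubic}
Fix $p\in[1,\infty]$. The maximum of $\Gamma_p(A)$ over unweighted, weight-balanced, weakly connected graphs with $N$ nodes is
\[
c_pN^3+O(N^{5/2}).
\]
The same holds for the maximum over unweighted connected undirected graphs.
\end{theorem}

\begin{proof}
By~\eqref{eq:reduction}, it suffices to estimate $\rho_p(k)$ for $k\in\St$.

\emph{Upper bound.} Label the nodes so that $k_1\ge\dots\ge k_N$. Fix $1\le m\le N/2$, and let $\nu$ be the number of arcs with both ends in $\{1,\dots,m\}$. For $j\le m$, let $\kappa_j$ be the number of arcs leaving $\{1,\dots,j\}$. By balance, $\kappa_j$ is also the number of arcs entering this set, and by connectivity $\kappa_j\ge1$. Balance also gives
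\[
\sum_{i\le j}(Lk)_i=\sum_{l\le j<i}a_{il}k_l-\sum_{i\le j<l}a_{il}k_l\ge\kappa_j(k_j-k_{j+1}).
\]
The left-hand side is at most $\frac12\sum_{i\le j}d_i\le\frac12(\nu+\kappa_j)$. Therefore
\begin{equation}\label{eq:gap}
k_j-k_{j+1}\le\frac12+\frac{\nu}{2\kappa_j}.
\end{equation}

Call $j\le m$ \emph{thin} if $\kappa_j\le\sqrt N$, and let $b$ be the number of thin indices. Cutting after each thin index divides $\{1,\dots,m\}$ into at least $b$ blocks, whose sizes $n_l$ satisfy $\sum_l(n_l-1)\le m-b$. At most $2b\sqrt N\le N^{3/2}$ arcs join different blocks. Hence
\[
\nu\le\sum_ln_l(n_l-1)+N^{3/2}\le(m-b)^2+m+N^{3/2}.
\]
By~\eqref{eq:gap}, the gap $k_j-k_{j+1}$ is at most $\frac12(m-b)^2+O(N^{3/2})$ if $j$ is thin, and is $O(N^{3/2})$ otherwise. Summing the gaps, we obtain for $i\le m$
\[
0\le k_i-k_{m+1}\le\tfrac12(m-b)^2\min\{b,\,m+1-i\}+O(N^{5/2}).
\]
Put $z=b/m$. The normalized $L^p$ norm of $s\mapsto\min\{b,s\}$ on $[0,m]$ is $b(1-\frac p{p+1}z)^{1/p}$, and rounding $s$ up to an integer changes this function by at most $1$. So the normalized $\ell^p$ norm of $(k_i-k_{m+1})_{i\le m}$ is at most
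\[
\tfrac12m^3\psi_p(z)+O(N^{5/2})\le c_pN^3+O(N^{5/2}).
\]
Apply this estimate to $k$ with $m=\lfloor N/2\rfloor$, and to $-k\in\St$, in the reverse order, with $m=N-1-\lfloor N/2\rfloor$. In both cases the reference entry is the median $k_{\lfloor N/2\rfloor+1}$. We conclude that $\rho_p(k)\le c_pN^3+O(N^{5/2})$.

\emph{Lower bound.} Let $z\in(0,1)$ maximize $\psi_p$, and choose an odd $n=2r+1$ with $n=(1-z)N/2+O(1)$. Take an undirected path with nodes $0,\dots,\ell$, where $\ell=N-2n+1$. Enlarge each endpoint to a clique of size $n$ by adding $2r$ new nodes, so that there are $N$ nodes in total. Set $k_i=2r^2i$ on the path. Give the value $k_0-r$ to the new nodes of the first clique and the value $k_\ell+r$ to those of the second.

At each new node, $|(Lk)_i|=r=d_i/2$. At each node of the path, endpoints included, $(Lk)_i=0$. Thus $k\in\St$. The values of $k$ are symmetric about
\[
r^2\ell=\tfrac1{16}z(1-z)^2N^3+O(N^2),
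\]
so by convexity this is an optimal $\alpha$ in the definition of $\rho_p(k)$. A fraction $1-z+O(1/N)$ of the values is at distance $r^2\ell+r$ from it, and the others are equally spaced in $[0,2r^2\ell]$. Hence $\rho_p(k)=\frac1{16}\psi_p(z)N^3+O(N^2)$.
\end{proof}

In particular, the largest asymptotic difference between two opinions on these graphs is $(1+o(1))N^3/54$. This should be compared with the value $(1+o(1))N^2/4$ found in~\cite{CF18} for the extended equilibria of the path.

\subsection{Strongly connected graphs}

\begin{theorem}[Largest disagreement--Strongly connected graphs]\label{thm:factorial}
Let $N\ge4$, $m=\lfloor N/2\rfloor$ and $p\in[1,\infty]$. Then
\[
\frac{m!}{4}-\frac12\le\max_A\Gamma_p(A)\le\frac e2\,m!+1,
\]
where the maximum is over unweighted strongly connected graphs with $N$ nodes.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $k\in\St$, and let $\alpha$ be a median of its entries. The set $W=\{i:k_i>\alpha\}$ has at most $m$ elements. Suppose that it is nonempty, and put $M=\max_ik_i$ and $y=M\one-k\ge0$. Stationarity gives
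\begin{equation}\label{eq:super}
\sum_la_{il}y_l\le d_i(y_i+\tfrac12).
\end{equation}
Take a shortest path $i_1,\dots,i_{r+1}$ from a node with $y_{i_1}=0$ to the complement of $W$. Then $r\le m$. For $s<r$, the node $i_s$ observes only nodes of $W$, and none of $i_s,i_{s+2},\dots,i_r$. So $d_{i_s}\le m-r+s$, and~\eqref{eq:super} yields
\[
y_{i_{s+1}}\le(m-r+s)(y_{i_s}+\tfrac12).
\]
The node $i_r$ observes some number $n\ge1$ of nodes outside $W$. Hence $n(M-\alpha)\le(m-1+n)(y_{i_r}+\frac12)$, which implies $M-\alpha\le m(y_{i_r}+\frac12)$. Combining these inequalities,
\[
M-\alpha\le\frac12\sum_{s=1}^{r}\frac{m!}{(m-s)!}\le\frac e2\,m! .
\]
The same argument applies to $-k$, so $\rho_\infty(k)\le\frac e2m!$. Now use~\eqref{eq:reduction}.

\emph{Lower bound.} For $i\le m$, let node $i$ observe $1,\dots,i-1$ and $i+1$. Add the mirror images of these arcs under $i\mapsto N+1-i$. If $N$ is odd, let the middle node $m+1$ observe $m$ and $m+2$. The graph is strongly connected, because consecutive nodes observe each other.

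Set $h_1=0$ and $h_i=i!/2$ for $2\le i\le m$. Define $k$ by $k_1=0$ and
\[
k_{i+1}-k_i=k_{N+1-i}-k_{N-i}=h_i,\qquad1\le i\le m.
\]
Then $(Lk)_1=0$, and for $2\le i\le m$
\[
(Lk)_i=\sum_{l<i}l\,h_l-h_i=\frac{i!-2}2-\frac{i!}2=-1,\qquad d_i=i\ge2.
\]
The mirror nodes give the opposite values, and the middle node, if present, gives zero. So $k\in\St$. Pairing each node with its mirror image, we find
\[
\rho_p(k)\ge\rho_1(k)\ge\frac1N\sum_{i\le m}(k_{N+1-i}-k_i)\ge\frac{h_m}2=\frac{m!}4,
\]
because each summand is at least $h_m$ if $N$ is even and at least $2h_m$ if $N$ is odd. Again~\eqref{eq:reduction} concludes the proof.
\end{proof}

\section{Convergence to consensus}\label{sec:consensus}

Theorem~\ref{thm:main} reduces the consensus problem, for almost all initial conditions, to a question about stationary profiles. Before answering it, we show that for symmetric weights the reduction is valid for all Carath\'eodory solutions.

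\subsection{Symmetric weights}

\begin{theorem}[Convergence--Symmetric weights]\label{thm:symmetric}
Assume~\eqref{eq:standing} and $A=A^\top$. Along every Carath\'eodory solution, behaviours change finitely many times and opinions converge exponentially to an extended equilibrium.
\end{theorem}

\begin{proof}
Let $k(t)=(q(x_i(t)))_{i\in\I}$, which takes finitely many values, and let $E(k)=\frac12k^\top Lk$. Choose $\mu>0$ such that any two distinct values of $E(k(t))$ differ by at least $\mu$.

Call $t>0$ \emph{regular} if $k(\cdot)$ has constant values $k^-$ and $k^+$ on some intervals $(t-\epsilon,t)$ and $(t,t+\epsilon)$. Call it a \emph{jump} if in addition $k^-\ne k^+$. At a regular time that is not a jump, $k(\cdot)$ is locally constant, because the functions~\eqref{eq:cell} are monotone.

\emph{Step 1: the energy decreases at jumps.}
At a jump $t$, let $g^\pm=Ak^\pm-Dx(t)$ be the one-sided velocities. If $k_i^+\ne k_i^-$, then $x_i(t)$ is the threshold $\frac12(k_i^++k_i^-)$. By symmetry of $L$,
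\[
E(k^+)-E(k^-)=\tfrac12(k^+-k^-)^\top L(k^++k^-)=-\tfrac12\sum_i(k_i^+-k_i^-)(g_i^++g_i^-).
\]
If $k_i^+>k_i^-$, then $x_i$ reaches the threshold from strictly below and then stays at or above it. By~\eqref{eq:cell}, $g_i^->0$ and $g_i^+\ge0$. Similarly, if $k_i^+<k_i^-$, then $g_i^-\le0$ and $g_i^+<0$. So $E(k^+)\le E(k^-)-\mu$.

In an open interval of regular times, each compact subinterval contains finitely many jumps. Since $E(k(t))$ is bounded, the whole interval contains finitely many jumps.

\emph{Step 2: all positive times are regular.}
Suppose not. Among the nonregular times, choose $t_*$ such that the set $J$ of individuals at thresholds has the least cardinality. Clearly $J\ne\emptyset$. Put $\theta=x(t_*)$, and fix $\epsilon\in(0,1)$ with $\epsilon\sum_id_i<\mu$. Take an open interval $B\subset(0,\infty)$ containing $t_*$ on which the individuals outside $J$ avoid thresholds and $|x_i-\theta_i|<\epsilon$ for $i\in J$. On $B$, the behaviour $k_i$ is constant for $i\notin J$ and belongs to $\{\theta_i-\frac12,\theta_i+\frac12\}$ for $i\in J$. Let
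\[
Z=\{t\in B:x_i(t)=\theta_i\text{ for all } i\in J\}.
\]
By minimality of $J$, all times in $B\setminus Z$ are regular. Also, $k(\cdot)$ is constant on $Z$. If $Z$ were an interval or a single point, Step~1 would make $k(\cdot)$ constant on each side of $t_*$ near $t_*$, and $t_*$ would be regular. Since $Z$ is closed in $B$, there must therefore be $t'<t''$ in $Z$ with $(t',t'')\cap Z=\emptyset$.

The interval $(t',t'')$ contains finitely many jumps. It contains at least one, since otherwise each $x_i$ with $i\in J$ would be monotone with equal end values, hence constant. So the first and last profiles $k'$ and $k''$ in this interval satisfy
\begin{equation}\label{eq:drop}
E(k')-E(k'')\ge\mu .
\end{equation}

Let $\bar k$ be the average of $k(t)$ over $(t',t'')$. For $y\in\real^N$ set
\[
g(y)=Ay-D\theta,\qquad G(y)=\theta^\top Dy-\tfrac12y^\top Ay.
\]
For $i\in J$, the integral of $\dot x_i$ over $(t',t'')$ vanishes, whence $|g_i(\bar k)|\le d_i\epsilon$. The difference $E(k)-G(k)=\frac12\sum_id_i[(k_i-\theta_i)^2-\theta_i^2]$ is the same for all profiles that occur on $B$. Since $G$ is quadratic with gradient $-g$, each such profile satisfies
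\[
G(k)-G(\bar k)=-\tfrac12\sum_{i\in J}(k_i-\bar k_i)\big(g_i(k)+g_i(\bar k)\big).
\]

For $i\in J$, the number $g_i(k')$ is the right derivative of $x_i$ at $t'$. If $k'_i=\theta_i+\frac12$, this derivative is nonnegative and $k'_i\ge\bar k_i$. If $k'_i=\theta_i-\frac12$, it is nonpositive and $k'_i\le\bar k_i$. In both cases $(k'_i-\bar k_i)g_i(k')\ge0$. Considering left derivatives at $t''$, we find likewise that $(k''_i-\bar k_i)g_i(k'')\le0$. Therefore
\[
G(k')-G(\bar k)\le\frac\epsilon2\sum_id_i,\qquad G(k'')-G(\bar k)\ge-\frac\epsilon2\sum_id_i .
\]
It follows that $E(k')-E(k'')=G(k')-G(k'')<\mu$, contradicting~\eqref{eq:drop}.

By Steps~1 and~2 there are finitely many jumps in $(0,\infty)$. After the last one, $k(t)$ equals some fixed $k$, and $x(t)\to Pk$ exponentially by~\eqref{eq:cell}. Since $\|x(t)-k\|_\infty\le\frac12$, we have $k\in\St$.
\end{proof}

The theorem does not extend to Krasovskii solutions.

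\begin{example}[5-path graph: a Krasovskii oscillation]
On the unweighted undirected path with five nodes, let $\phi(t)=\frac14+\frac18\sin t$. Then
\[
x=(0,\ \phi,\ \tfrac12,\ \phi+\tfrac12,\ 1)^\top,\qquad v=(0,\ 0,\ \dot\phi+2\phi,\ 1,\ 1)^\top
\]
satisfy~\eqref{eq:kras}, because $\dot\phi+2\phi\in[0,1]$. This solution does not converge.
\end{example}

\subsection{A necessary and sufficient condition}

A partition of $\I$ into two nonempty classes is \emph{internal} if each individual $i$ gives weight at least $d_i/2$ to its own class. We call it \emph{tied} if this weight is exactly $d_i/2$ for every $i$. Let $\one_H$ be the indicator vector of a class $H$. The partition is internal exactly when $\one_H\in\St$, and it is tied exactly when $P\one_H=\frac12\one$.

\begin{theorem}[Characterization of consensus]\label{thm:consensus}
Assume~\eqref{eq:standing}.
\begin{itemize}
\item[(i)] Solutions converge to points $\alpha\one$, $\alpha\in\real$, from almost every initial condition if and only if every internal partition is tied.
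\item[(ii)] Solutions converge to points $\alpha\one$, $\alpha\in\integer$, from almost every initial condition if and only if there is no internal partition.
\end{itemize}
If $A=A^\top$, each condition is also equivalent to the corresponding convergence of all Carath\'eodory solutions.
\end{theorem}

\begin{proof}
Let $H$ be a class of an internal partition. All solutions from the open cell $C_{\one_H}$ converge to $P\one_H$, whose entries are at least $\frac12$ on $H$ and at most $\frac12$ elsewhere. This point is never an integer consensus, and it is a consensus only if the partition is tied. So both conditions are necessary.

For sufficiency, by Theorems~\ref{thm:main} and~\ref{thm:symmetric}, we only need to examine the points $Pk$ with $k\in\St$. Constant profiles give integer consensus points. Let $k\in\St$ be nonconstant, with largest entry $M$ and smallest entry $m$, attained on the sets $H_0$ and $W$ respectively. For $i\in H_0$,
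\[
M-\tfrac12\le(Pk)_i\le M-\big(1-(P\one_{H_0})_i\big),
\]
so $P\one_{H_0}\ge\frac12$ on $H_0$. In the same way, $P\one_W\ge\frac12$ on $W$.

Starting from $H=H_0$, repeatedly add to $H$ an individual $i\notin H$ with $(P\one_H)_i>\frac12$, as long as there is one. No member of $W$ is ever added, so the final set $H$ and its complement form an internal partition. This proves sufficiency in (ii).

If this partition is tied, then nobody was added, and $P\one_{H_0}=\frac12\one$. For $i\in W$ we get
\[
m+\tfrac12\ge(Pk)_i\ge m+\tfrac12(M-m).
\]
Hence $M=m+1$, so $k=m\one+\one_{H_0}$ and $Pk=(m+\frac12)\one$. This proves sufficiency in (i).
\end{proof}

\begin{remark}[Special graphs and complexity]
An unweighted complete graph has no internal partition. In an unweighted complete bipartite graph, each class of an internal partition contains at least half of each side, so the partition is tied. For Carath\'eodory solutions, we thus recover the two consensus theorems of~\cite{CF18}. Deciding whether an unweighted undirected graph has an internal (or satisfactory) partition is NP-complete~\cite{BTV06}. On such graphs, deciding whether all Carath\'eodory solutions converge to an integer consensus is therefore coNP-complete.
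\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under assumption~\eqref{eq:standing} alone, the extended equilibria govern the long-run behaviour of~\eqref{eq:dyn}. They attract almost every solution, and they locate every other solution up to one quantization step. This turns questions about disagreement into combinatorial questions about stationary profiles, which we have answered for the worst unweighted strongly connected graphs and for the occurrence of consensus. We have not characterized the graphs on which all Krasovskii solutions reach consensus. Example~\ref{ex:ring} shows that the absence of internal partitions is not enough for this stronger property.

\end{document}
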